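\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}
\newtheorem{Condition}{Condition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\def\T{^{\rm T}}
\def\Ro{R_{OPT}}
\def\E{\mathcal{E}}
\def\wh{\widehat}

\begin{document}

\begin{center}
{\LARGE\bf Sparse Fisher's discriminant analysis with margin constraints and its minimax relative error}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A classification rule is asymptotically optimal if the ratio of its error to the Bayes error tends to one. Luo and Qi proved this for a sparse Fisher's discriminant analysis with a fixed number of classes, under several eigenvalue conditions, and asked whether their convergence rate can be improved. We determine the best rate under $l_1$ sparsity. Consider $K$ equally likely normal classes in $\mathbb R^p$ with an arbitrary common nonsingular covariance matrix and Mahalanobis distances at least one, and a balanced sample of size $n\gtrsim K\log(pK)$. Suppose that the Bayes error is at least $e^{-L}$ and that the normalized $l_1$ norms of the pairwise discriminant vectors are at most $\Lambda$. We give a rule, computed by convex programming without knowledge of $\Lambda$ or $L$, for which the logarithm of the ratio is, with probability at least $1-1/p$, at most an absolute constant times
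\[
\min\Big\{L,\ \Lambda\sqrt{(K+L)(L+\log K)\log(pK)/n}\Big\}.
\]
This is the minimax rate when $\Lambda\ge2$, $L\ge4$, $K\le p$, $p$ is large and $\Lambda\sqrt n\le p^{1-\delta}$ for a fixed $\delta>0$. In the setting of Luo and Qi, the required sample size drops from the fourth to the second power of their sparsity measure. The main tool is an inequality that bounds the relative error of a linear rule through its pairwise margins, without a union bound over nearby classes.
\end{abstract}

\noindent\underline{\bf Short title}: Sparse FDA with margin constraints

\section{Introduction}

Fisher's linear discriminant analysis (LDA) can be no better than guessing when the number $p$ of variables greatly exceeds the sample size $n$ \cite{BL}. Many sparse versions have therefore been developed, for two classes \cite{Shao,CL,FFT} and for $K$ classes \cite{GBW,MYZ}. Since the Bayes error $\Ro$ may be very small, a demanding way to judge a rule $T$ is the ratio $R_T/\Ro$, where $R_T$ is its error given the training sample.

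For two classes, Shao et al.\ \cite{Shao} showed that this ratio can be made to converge to one when the covariance matrix and the mean difference are both sparse. Cai and Liu \cite{CL} needed sparsity only of the discriminant vector, and their rate involves the square of its $l_1$ norm. Luo and Qi \cite{LQ} treated any fixed $K$. Let $\lambda_1$ be the largest eigenvalue in Fisher's problem, let $\Lambda_p$ bound the $l_1$ norms of Fisher's directions and of their images under the covariance matrix, and let $s_n=\sqrt{K\log p/n}$. Under the conditions recalled in Section 2, and if $\lambda_1\Lambda_p^2s_n\to0$, their Theorem 4.6 gives
\begin{equation}\label{lqrate}
R_T/\Ro-1=O_p\Big(\sqrt{\lambda_1\Lambda_p^2s_n\log\{1/(\lambda_1\Lambda_p^2s_n)\}}\Big).
\end{equation}
They left open whether this can be improved. In \cite{LQ2} they allowed $K$ to grow at the price of a factor $K^2$, and showed that their method of proof cannot remove the square root.

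Later work has concentrated on the difference $R_T-\Ro$ under exact ($l_0$) sparsity. Cai and Zhang \cite{CZ} found the two-class minimax rate for well-conditioned covariance matrices and extended their upper bound to several classes. When the Mahalanobis distance $\Delta$ grows, their minimax theorem leaves a factor $\exp\{o(\Delta^2)\}$ undetermined. Fang et al.\ \cite{Fang} proposed a pivotal method. Bing, Li and Wegkamp \cite{BLW} allow $K$ to grow, with pairwise distances of constant order and an exactly sparse or low-rank coefficient matrix. These results do not give the best ratio under $l_1$ sparsity, or its dependence on $K$ and $\Ro$.

We determine this ratio up to a constant factor in its logarithm, for equally likely normal classes, balanced samples, and Mahalanobis distances bounded away from zero. The upper bound (Theorem \ref{upper}) holds for every $K$ and every nonsingular covariance matrix. It needs no condition on the rank, gaps or ratios of Fisher's eigenvalues and no sparsity of the mean differences. The matching lower bound (Theorem \ref{lower}) covers all rules, linear or not, when $p$ is sufficiently large relative to $n$ and the sparsity. In the setting of \cite{LQ}, our rule replaces \eqref{lqrate} by
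\[
R_T/\Ro-1=O_p(\lambda_1\Lambda_ps_n)\qquad\text{whenever}\quad\lambda_1\Lambda_ps_n\to0 .
\]
In a similar high-dimensional range this rate is minimax even under all of their conditions (Theorem \ref{lq}). The gain cannot come from a sharper analysis of their rule: with their tuning, it can have twice the Bayes error in a problem where ours is asymptotically optimal (Theorem \ref{fail}).

Several ingredients are borrowed. Rates linear in the $l_1$ norm are known in regression \cite{RWY,BMN}. Our penalty is of the square-root type \cite{BCW}, and optimizing against a confidence set is familiar from robust discriminant analysis \cite{KMB} and from testing by convex programming \cite{GJN}. The bound on the faces of a polyhedron is Nazarov's argument \cite{Naz}. Differentiating with respect to pairwise distances follows Slepian's interpolation \cite{Sle} and Csik\'os's formula for unions of balls \cite{Csi}. The lower bounds use a reduction to estimation, as in \cite{CZ}, and the form of Fano's inequality in \cite{DW}. What makes these work together is a margin condition (Theorem \ref{comp}) that controls the $K$-class ratio and can be enforced by convex constraints.

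Section 2 fixes the notation, Section 3 defines the rule, and Section 4 states the results. Appendix A proves the theorems and Appendix B the technical lemmas.

\section{Fisher's discriminant analysis}

There are $K\ge2$ classes with prior probabilities $1/K$. Class $i$ has distribution $N_p(\mu_i,\Sigma)$, where the means are distinct and $\Sigma$ is positive definite. Write $\theta=(\mu_1,\dots,\mu_K,\Sigma)$. The standard normal density and distribution function are $\phi$ and $\Phi$. For $w\in\mathbb R^p$, let
\[
\|w\|_\Sigma=(w\T\Sigma w)^{1/2},\qquad |w|_\sigma=\sum_{l=1}^p\sigma_l|w_l|,\qquad \sigma_l=\Sigma_{ll}^{1/2}.
\]
Thus $|w|_\sigma$ is the $l_1$ norm after each variable has been standardized. For $i\ne j$, put
\[
\beta_{ij}=\Sigma^{-1}(\mu_i-\mu_j),\qquad \Delta_{ij}=\|\beta_{ij}\|_\Sigma,\qquad D_{ij}=\Delta_{ij}^2,\qquad \Delta=\min_{i\ne j}\Delta_{ij}.
\]

The training sample $\mathbf X$ consists of $n$ independent observations, $n_i$ of them from class $i$. The $n_i$ are nonrandom; with random labels the upper bounds apply conditionally. Let $\bar x_i$ be the class sample means and $\wh\Sigma$ the pooled covariance matrix with divisor $n-K$. Replacing $\Sigma$ by $\wh\Sigma$ defines $\|w\|_{\wh\Sigma}$ and $|w|_{\wh\sigma}$. For a rule $T$, $R_T$ is the probability, given $\mathbf X$, of misclassifying a new observation. Considering the closest pair of classes, and using a union bound, we have
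\begin{equation}\label{bayes}
(2/K)\,\Phi(-\Delta/2)\le\Ro\le(K-1)\Phi(-\Delta/2).
\end{equation}

Let $\bar\mu$ be the average of the $\mu_i$ and $\mathbf B=K^{-1}\sum_i(\mu_i-\bar\mu)(\mu_i-\bar\mu)\T$. Fisher's directions $\alpha_k$ are $\Sigma$-orthonormal solutions of $\mathbf B\alpha_k=\lambda_k\Sigma\alpha_k$, where $\lambda_1\ge\lambda_2\ge\cdots$. At most $K-1$ of the eigenvalues are positive. Luo and Qi \cite{LQ} prove \eqref{lqrate} for fixed $K$, nearly equal $n_i$ and $\bar\mu=0$, with $\Lambda_p=\max_{k<K}\max(\|\alpha_k\|_1,\|\Sigma\alpha_k\|_1)$. They assume that, for positive constants $c_0,\dots,c_3$,
\begin{equation}\label{LQ}
\begin{gathered}
c_0^{-1}\le\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)\le c_0,\qquad \max_i\|\mu_i\|_\infty\le c_0,\\
\lambda_{K-1}\ge c_1,\qquad \min_{k\le K-2}(1-\lambda_{k+1}/\lambda_k)\ge c_2,\qquad \lambda_1/\lambda_{K-1}\le c_3 .
\end{gathered}
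\end{equation}
We use \eqref{LQ} only in Section 4.2.

\section{Sparse Fisher's discriminant analysis with margin constraints}

Let $C_*\ge8$ be the absolute constant of Lemma \ref{conc}, and put
\[
\tau=C_*\sqrt{\log(pK)/n},\qquad \kappa=\sqrt K\,\tau,\qquad S(w)=\|w\|_{\wh\Sigma}+\tau|w|_{\wh\sigma}.
\]
The norm $S(w)$ is an upper confidence bound for $\|w\|_\Sigma$, simultaneously for all $w$. In $S(w)^2$ the squared $l_1$ norm has coefficient $\tau^2$. In the criterion of \cite{LQ} its coefficient is of order $s_n$, which accounts for the factor $\Lambda_p^2$ in \eqref{lqrate}.

\subsection{The case of two classes}

For each pair of classes we solve a penalized version of Fisher's problem and keep its value:
\begin{equation}\label{step1}
\wh\Delta_{ij}=\max\big\{w\T(\bar x_i-\bar x_j)-2\kappa|w|_{\wh\sigma}:\ S(w)\le1\big\}.
\end{equation}
This is a nonnegative lower confidence bound for $\Delta_{ij}$.

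\subsection{The case of $K$ classes}

We then fit $K$ linear scores $w_i\T x+b_i$ jointly, also when $K=2$. Write $w_{ij}=w_i-w_j$ and normalize by $w_K=0$, $b_K=0$. We minimize $\eta\ge0$ over $(w,b,\eta)$ subject to
\begin{equation}\label{step2}
w_{ij}\T\bar x_i+b_i-b_j-\kappa|w_{ij}|_{\wh\sigma}\ \ge\ \tfrac12\max\{S(w_{ij})^2,\wh\Delta_{ij}^2\}-\eta\,(\wh\Delta_{ij}^2+\log K)
\end{equation}
for all $i\ne j$. Given a solution $(\wh w,\wh b,\wh\eta)$, say the one of least Euclidean norm, our rule is
\[
\wh T(x)=\arg\max_i\ (\wh w_i\T x+\wh b_i),
\]
with ties broken arbitrarily.

Both steps are second-order cone programs of size polynomial in $p$ and $K$, and they contain no unknown quantity. The point $(0,0,1/2)$ satisfies \eqref{step2}. Adding the constraints for $(i,j)$ and $(j,i)$ bounds $w$ when $\eta\le1/2$, and then \eqref{step2} bounds $b$. Hence a solution exists almost surely.

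\section{Asymptotic optimality and minimax optimality}

\begin{Condition}\label{cond}
$n/(2K)\le n_i\le 2n/K$ for all $i$, and $n\ge C_*^2K\log(pK)$.
\end{Condition}

This holds for large $n$ under the assumptions of \cite{LQ}. Below, $C$ denotes an absolute constant unless stated otherwise.

\begin{Definition}
A sequence of rules $T$ is asymptotically optimal over parameter sets $\Theta_n$ if $\sup_{\theta\in\Theta_n}P_\theta(R_T/\Ro-1>\varepsilon)\to0$ for every $\varepsilon>0$.
\end{Definition}

\subsection{The case of arbitrary $K$}

We begin with a deterministic result for all rules of the form $T(x)=\arg\max_i(w_i\T x+b_i)$. In class $i$, the difference between scores $i$ and $j$ has mean and variance
\[
M_{ij}=(w_i-w_j)\T\mu_i+b_i-b_j,\qquad V_{ij}=\|w_i-w_j\|_\Sigma^2 .
\]
For the Bayes rule, $2M_{ij}=V_{ij}=D_{ij}$.

\begin{Theorem}\label{comp}
Suppose that for some $\eta>0$,
\begin{equation}\label{margin}
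M_{ij}\ge\tfrac12\max(V_{ij},D_{ij})-\eta\,(D_{ij}+\log K)\qquad\text{for all }i\ne j.
\end{equation}
Then $\log(R_T/\Ro)\le C(1+\Delta^{-2})\,\eta\,\log(K/\Ro)$.
\end{Theorem}

To apply this to $\wh T$, define
\[
\Lambda_\theta=\max_{i\ne j}\frac{|\beta_{ij}|_\sigma}{\sqrt{D_{ij}+\log K}},\qquad L_\theta=\log\frac1\Ro,
\]
\[
\rho(\Lambda,L)=\Lambda\sqrt{\frac{(K+L)(L+\log K)\log(pK)}{n}} .
\]
The vector $\beta_{ij}/\Delta_{ij}$ is Fisher's direction for classes $i$ and $j$ alone. So $\Lambda_\theta$ is at most the largest standardized $l_1$ norm of these directions, and is within a factor $\sqrt2$ of it when $\Delta^2\ge\log K$.

\begin{Theorem}\label{upper}
Under Condition \ref{cond}, for every $\theta$, with probability at least $1-1/p$,
\[
\log(R_{\wh T}/\Ro)\le\min\big\{L_\theta,\ C(1+\Delta^{-2})\,\rho(\Lambda_\theta,L_\theta)\big\}.
\]
\end{Theorem}

Let $\Theta(\Lambda,L)$ be the set of all $\theta$ with $\Delta\ge1$, $\Lambda_\theta\le\Lambda$ and $\Ro\ge e^{-L}$. On this set the bound is at most $C\min\{L,\rho(\Lambda,L)\}$. The next theorem shows that its dependence on $n$, $p$, $K$, $\Lambda$ and $L$ is sharp.

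\begin{Theorem}\label{lower}
For each $\delta\in(0,1)$ there are $c,p_0>0$, depending only on $\delta$, with the following property. Suppose that Condition \ref{cond} holds, $p\ge p_0$, $K\le p$, $\Lambda\ge2$, $L\ge4$ and $\Lambda\sqrt n\le p^{1-\delta}$. Then for every rule $T$ based on $\mathbf X$ there is $\theta\in\Theta(\Lambda,L)$ such that
\[
P_\theta\big(\log(R_T/\Ro)\ge c\min\{L,\rho(\Lambda,L)\}\big)\ge1/2 .
\]
Consequently, along any sequence satisfying these assumptions with $\delta$ fixed and $p\to\infty$, an asymptotically optimal rule over $\Theta(\Lambda,L)$ exists if and only if
\[
\Lambda^2(K+L)(L+\log K)\log p=o(n),
\]
and in that case $\wh T$ is such a rule.
\end{Theorem}

\begin{Remark}\rm
(1) Let $B=\max_{i\ne j}|\beta_{ij}|_\sigma$. By \eqref{H} below,
\[
\rho(\Lambda_\theta,L_\theta)\le B\sqrt{3(K+L_\theta)\log(pK)/n}.
\]
For $K=2$ and $\Delta\ge1$ this is of order $B\Delta\sqrt{\log p/n}$. The rate in Theorem 3 of \cite{CL} is $(B\Delta+B^2)\sqrt{\log p/n}$, and the two-class rate in \cite{LQ} is $B^2\sqrt{\log p/n}$. Since $B\ge\Delta$, the term we remove is the larger one.

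(2) The rate has two sources. When $L\le K$, the lower bound comes from estimating each mean with about $n/K$ observations. When $L>K$, it comes from the unknown covariance matrix.

(3) Exactly sparse vectors with a well-conditioned $\Sigma$ form a smaller model, in which faster rates are available \cite{CZ}. We make no claim that $\wh T$ attains those rates.
\end{Remark}

\subsection{The setting of Luo and Qi}

Let $\Lambda_\alpha=\max\{\|\alpha_k\|_1:\lambda_k>0\}$, so that $\Lambda_\alpha\le\Lambda_p$.

\begin{Theorem}\label{lq}
Suppose that Condition \ref{cond} holds and $p\ge2$.

(a) Assume $K\le p+1$, $\max_l\Sigma_{ll}\le c_0$ and $\Delta^2\ge c_1K$, all of which follow from \eqref{LQ}. Then, with probability at least $1-1/p$,
\[
\log(R_{\wh T}/\Ro)\le C'\Delta^2\Lambda_\alpha s_n\le2C'K\lambda_1\Lambda_ps_n,
\]
where $C'$ depends only on $c_0$ and $c_1$. In particular, if $K$ is fixed, $p\to\infty$ and $\lambda_1\Lambda_ps_n\to0$, then $R_{\wh T}/\Ro-1=O_p(\lambda_1\Lambda_ps_n)$.

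(b) Fix $K\ge2$ and $\delta\in(0,1)$. There are positive constants $c_0,\dots,c_3,C_1,c,p_0$, depending only on $K$ and $\delta$, with the following property. Let $p\ge p_0$, $\lambda\ge C_1$, $\Lambda\ge2\sqrt\lambda$ and $\max(\lambda,\Lambda\sqrt n)\le p^{1-\delta}$. For every rule $T$ based on $\mathbf X$ there is $\theta$ satisfying \eqref{LQ}, with $\bar\mu=0$, $\lambda_1\le\lambda$ and $\Lambda_p\le\Lambda$, such that
\[
P_\theta\big(R_T/\Ro-1\ge c\lambda\min(1,\Lambda s_n)\big)\ge3/4 .
\]
\end{Theorem}

The restriction $\Lambda\ge2\sqrt\lambda$ is natural, because \eqref{LQ} forces $\lambda_1=K^{-1}\sum_i(\alpha_1\T\mu_i)^2\le c_0^2\Lambda_p^2$.

Finally we consider the rule $T_{LQ}$ of \cite{LQ} for $K=2$. It depends on $x$ only through $\wh\alpha\T x$, where $\wh\alpha$ maximizes $\{\alpha\T(\bar x_2-\bar x_1)\}^2$ subject to
\begin{equation}\label{lqrule}
\alpha\T\wh\Sigma\alpha+\tau_n\{(1-\gamma_n)\|\alpha\|_2^2+\gamma_n\|\alpha\|_1^2\}=1 .
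\end{equation}
Their tuning takes $\tau_n$ to be a constant multiple of $s_n$, and $\gamma_n\in(0,1)$ bounded away from zero.

\begin{Theorem}\label{fail}
For $K=2$ there is a sequence of problems satisfying \eqref{LQ}, with $\Sigma=I$ and $\lambda_1=2$, in which $R_{\wh T}/\Ro\to1$ in probability while $P(R_{T_{LQ}}>2\Ro)\to1$.
\end{Theorem}

\appendix
\section*{Appendix A: Proofs of theorems}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{subsection}{0}

We use two standard facts. The function $e^{x^2/2}\Phi(-x)$ decreases on $[0,\infty)$, and $\phi(x)\le(1+x^+)\Phi(-x)$ for all real $x$, where $x^+=\max(x,0)$. Integrating the second gives $\Phi(-x)\ge\frac12e^{-x-x^2/2}$ for $x\ge0$. With \eqref{bayes}, this yields
\begin{equation}\label{H}
H:=\log(K/\Ro)\le2\log K+\Delta/2+\Delta^2/8\le3(\Delta^2+\log K).
\end{equation}

We next state three lemmas. Call $V$ a \emph{distance matrix} if $V_{ij}=\|\nu_i-\nu_j\|_2^2$ for some points $\nu_1,\dots,\nu_K$ of a Euclidean space. Call it \emph{nondegenerate} if the points are affinely independent. For $\zeta>0$, let $V+\zeta$ be obtained by adding $\zeta$ to the off-diagonal entries. It is realized by the points $(\nu_i,\sqrt{\zeta/2}\,e_i)$ and is nondegenerate. For real numbers $M_{ij}$ and a standard normal vector $Z$, put
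\[
\E(V,M)=\frac1K\sum_iP\big(Z\T(\nu_j-\nu_i)\ge M_{ij}\text{ for some }j\ne i\big).
\]
The covariances in the $i$th term are $(V_{ij}+V_{ik}-V_{jk})/2$, so $\E$ depends on the points only through $V$. It is nonincreasing in $M$, and it is continuous wherever all $V_{ij}$ with $i\ne j$ are positive. For nondegenerate $V$, let $h_{ij}=M_{ij}/\sqrt{V_{ij}}$, and let $A_{ij}=A_{ij}(V,M)$ be the surface integral of the density of $Z$ over the face
\[
F_{ij}=\{z:\ z\T(\nu_j-\nu_i)=M_{ij},\ \ z\T(\nu_k-\nu_i)<M_{ik}\text{ for }k\ne i,j\}.
\]
Sums over $i\ne j$ run over ordered pairs.

\begin{Lemma}\label{face}
Let $V$, $V^0$ and $V^1$ be nondegenerate distance matrices.
\begin{itemize}
\item[(a)] $A_{ij}\le\phi(h_{ij})$ and $K^{-1}\sum_{i\ne j}A_{ij}/(1+h_{ij}^+)\le\E(V,M)$.
\item[(b)] $\E$ is continuously differentiable in $M$, and $\partial\E/\partial M_{ij}=-A_{ij}/(K\sqrt{V_{ij}})$.
\item[(c)] For $V^t=(1-t)V^0+tV^1$ and $0<t<1$,
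\[
\frac d{dt}\E(V^t,V^t/2)=\frac1K\sum_{i\ne j}A_{ij}(V^t,V^t/2)\,\frac{V^0_{ij}-V^1_{ij}}{4(V^t_{ij})^{1/2}} .
\]
\end{itemize}
\end{Lemma}

\begin{Lemma}\label{conc}
If $C_*\ge8$ is a sufficiently large absolute constant and Condition \ref{cond} holds, the following event $\Omega_n$ has probability at least $1-1/p$: for all $w\in\mathbb R^p$ and all $i$,
\[
\big|\|w\|_{\wh\Sigma}-\|w\|_\Sigma\big|\le\tau|w|_{\wh\sigma},\qquad |w\T(\bar x_i-\mu_i)|\le\kappa|w|_{\wh\sigma},\qquad |w|_{\wh\sigma}\le2|w|_\sigma .
\]
\end{Lemma}

The lower bounds use two models for a pair of classes, labelled $+$ and $-$. The features are $(y,u)\in\mathbb R\times\mathbb R^{p'}$, and the parameters are $a\ge1$ and $v\in\mathbb R^{p'}$ with $\|v\|_2^2\le h$.
\begin{itemize}
\item[(M)] $h=a^2$, and $(y,u)\sim N(\pm\vartheta_v,I)$ with $\vartheta_v=((a^2-\|v\|_2^2)^{1/2},v)$.
\item[(C)] $h=1/16$, $u\sim N(0,I)$, and $y=\pm a+v\T u+\xi$ with $\xi\sim N(0,1)$ independent of $u$.
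\end{itemize}
In (C), the covariance matrix maps $(1,-v)$ to $(1,0)$. In both models the Mahalanobis distance is $2a$ and the Bayes error is $\Phi(-a)$. Let ${\rm err}_v(g)$ be the error of a possibly randomized two-class rule $g$.

\begin{Lemma}\label{fano}
Fix $\delta\in(0,1)$ and one of the two models. Let $p\ge p_0(\delta)$ and $p'\ge p/2$. Let $N,b>0$ be such that $t=\{\delta\log p/(32N)\}^{1/2}$ satisfies $t^2\le h$ and $1\le b/t\le p^{1-\delta}$. Then there is a finite set $\mathcal V\subset\mathbb R^{p'}$ of vectors with $\|v\|_1\le b$ and a common Euclidean length $r$, where
\[
\tfrac12\min(bt,h)\le r^2\le h,
\]
which has the following property. If $v$ is uniform on $\mathcal V$, and $g$ is built from data whose mutual information with $v$ is at most $Nr^2/2$, then
\[
P\big({\rm err}_v(g)\ge\Phi(-a)e^\gamma\big)\ge3/4,
\]
where $\gamma=r^2/8$ in (M) and $\gamma=a^2r^2/16$ in (C).
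\end{Lemma}

\subsection{Proof of Theorem \ref{comp}}

We regard $T$ as the Bayes rule for the distances $V$, with its faces displaced. We pass from $D$ to $V$, and then move the faces.

\medskip\noindent\emph{Step 1: an interpolation inequality.} Let $D$ and $V$ be any distance matrices with off-diagonal entries at least $v_0>0$. Let $0<\eta\le1/32$ and $\epsilon_{ij}=\eta(D_{ij}+\log K)$, and suppose $V_{ij}\ge D_{ij}-4\epsilon_{ij}$. Put $R=\E(D,D/2)$ and $H=\log(K/R)$. We claim that
\begin{equation}\label{interp}
\E(V,V/2-\epsilon)\le R\exp\{C(1+v_0^{-1/2})\eta H\}.
\end{equation}
The hypotheses are preserved when $D,V$ are replaced by $D+\zeta,V+\zeta$. By continuity we may therefore assume that both are nondegenerate.

For $0\le t\le1$, let $V^t=(1-t)D+tV$ and $M^t=V^t/2$. For $1\le t\le2$, let $V^t=V$ and $M^t=V/2-(t-1)\epsilon$. The function $E(t)=\E(V^t,M^t)$ is continuous and $E(0)=R$. By Lemma \ref{face}(c) on $(0,1)$ and Lemma \ref{face}(b) on $(1,2)$,
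\begin{equation}\label{deriv}
E'(t)\le\frac1K\sum_{i\ne j}\frac{A_{ij}\,\epsilon_{ij}}{(V^t_{ij})^{1/2}},
\end{equation}
where $A_{ij}$, and $h_{ij}$ below, are evaluated at $(V^t,M^t)$. Along the whole path,
\[
V^t_{ij}\ge\max(v_0,\,D_{ij}-4\epsilon_{ij}),\qquad V^t_{ij}/2-\epsilon_{ij}\le M^t_{ij}\le V^t_{ij}/2 .
\]

Consider first the pairs with $D_{ij}\le32H$. As $\log K\le H$, they have $\epsilon_{ij}\le33\eta H$. Also $(1+h_{ij}^+)/(V_{ij}^t)^{1/2}\le v_0^{-1/2}+1/2$. By Lemma \ref{face}(a), their total contribution to \eqref{deriv} is at most $qE(t)$, where $q=33\eta H(v_0^{-1/2}+1/2)$.

For a pair with $D_{ij}>32H$ we have $\epsilon_{ij}\le2\eta D_{ij}\le D_{ij}/16$. Hence $V^t_{ij}\ge3D_{ij}/4$ and $\epsilon_{ij}\le V^t_{ij}/12$. It follows that $h_{ij}\ge\frac5{12}(V^t_{ij})^{1/2}$ and $h_{ij}^2/2\ge D_{ij}/16$. Since $A_{ij}\le\phi(h_{ij})$,
\[
\frac{A_{ij}\,\epsilon_{ij}}{(V^t_{ij})^{1/2}}\le\eta\sqrt{D_{ij}}\,e^{-D_{ij}/16}\le3\eta e^{-D_{ij}/32}\le\frac{3\eta R}K .
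\]
These pairs contribute at most $3\eta R$ in total.

Thus $E'\le qE+3\eta R$, and Gronwall's inequality gives $E(2)\le Re^{2q}(1+6\eta)$. Since $H\ge\log2$, this proves \eqref{interp}.

\medskip\noindent\emph{Step 2: application to $T$.} If $\eta>1/64$, the theorem follows from $R_T\le1$. Assume $\eta\le1/64$, and define $\epsilon_{ij}$ as above. Write an observation from class $i$ as $\mu_i+\Sigma^{1/2}Z$, and let $\nu_i=\Sigma^{1/2}w_i$. Score $j$ minus score $i$ equals $Z\T(\nu_j-\nu_i)-M_{ij}$. Hence $R_T\le\E(V,M)$, and in the same way $\Ro=\E(D,D/2)$. By \eqref{margin} and the Cauchy--Schwarz inequality,
\[
D_{ij}-2\epsilon_{ij}\le M_{ij}+M_{ji}=(w_i-w_j)\T(\mu_i-\mu_j)\le(V_{ij}+D_{ij})/2 .
\]
So $V_{ij}\ge D_{ij}-4\epsilon_{ij}$. Also $M_{ij}\ge V_{ij}/2-\epsilon_{ij}$ by \eqref{margin}.

If $\eta\log K\le\Delta^2/16$, then $V_{ij}\ge D_{ij}/2$, and \eqref{interp} with $v_0=\Delta^2/2$ proves the theorem.

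Otherwise let $\zeta=\eta\log K>\Delta^2/16$. Passing from $V$ to $V+\zeta$ adds $\xi_j-\xi_i$ to $Z\T(\nu_j-\nu_i)$, where the $\xi_i$ are independent $N(0,\zeta/2)$ variables, independent of $Z$. Given $Z$, an index $j$ with $Z\T(\nu_j-\nu_i)\ge M_{ij}$ keeps this property with probability at least $1/2$. Since $\zeta\le\epsilon_{ij}$,
\[
\E(V,M)\le2\,\E(V+\zeta,M)\le2\,\E\big(V+\zeta,(V+\zeta)/2-2\epsilon\big).
\]
Apply \eqref{interp} with $V+\zeta$, $2\eta$ and $v_0=\Delta^2/16$. The factor $2$ is absorbed because $\log2<16\zeta/\Delta^2\le16\eta H/\Delta^2$. \qed

\subsection{Proof of Theorem \ref{upper}}

The bound $L_\theta$ follows from $R_{\wh T}\le1$. Put
\[
B_{ij}=|\beta_{ij}|_\sigma,\qquad \omega_{ij}=D_{ij}+\log K,\qquad \eta_0=\max_{i\ne j}B_{ij}(\kappa+\tau\Delta_{ij})/\omega_{ij}.
\]
Recall that $H=L_\theta+\log K$. By \eqref{H}, $(K+D_{ij})/\omega_{ij}\le1+3K/H\le4(K+L_\theta)/H$. Since $\kappa+\tau\Delta_{ij}\le\tau\{2(K+D_{ij})\}^{1/2}$, we get
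\begin{equation}\label{eta0}
\eta_0H\le\Lambda_\theta\tau\sqrt{8(K+L_\theta)H}=\sqrt8\,C_*\,\rho(\Lambda_\theta,L_\theta).
\end{equation}
If $\eta_0>1/32$, then $L_\theta\le32\eta_0H$ and we are done. Assume $\eta_0\le1/32$ and work on $\Omega_n$. There $S(w)\ge\|w\|_\Sigma$ for all $w$, and $S(\beta_{ij})\le\Delta_{ij}+4\tau B_{ij}$.

The objective in \eqref{step1} is at most $w\T(\mu_i-\mu_j)\le\Delta_{ij}S(w)$, so $\wh\Delta_{ij}\le\Delta_{ij}$. At $w=\beta_{ij}$ the objective is at least $D_{ij}-8\kappa B_{ij}$. By homogeneity,
\[
\wh\Delta_{ij}(\Delta_{ij}+4\tau B_{ij})\ge D_{ij}-8\kappa B_{ij}.
\]
Therefore
\begin{equation}\label{Dhat}
0\le D_{ij}-\wh\Delta_{ij}^2\le2\Delta_{ij}(\Delta_{ij}-\wh\Delta_{ij})\le16\kappa B_{ij}+8\tau\Delta_{ij}B_{ij}\le16\eta_0\omega_{ij}.
\end{equation}
In particular, $\omega_{ij}/2\le\wh\Delta_{ij}^2+\log K\le\omega_{ij}$.

Insert into \eqref{step2} the Bayes scores $w_i=\Sigma^{-1}\mu_i$, $b_i=-\mu_i\T\Sigma^{-1}\mu_i/2$, after subtracting the $K$th score from each. The left side is at least $D_{ij}/2-4\kappa B_{ij}$. The first term on the right is at most $D_{ij}/2+4\tau\Delta_{ij}B_{ij}+8\tau^2B_{ij}^2$. Because $\kappa+\tau\Delta_{ij}\ge\tau\omega_{ij}^{1/2}$, we have $\tau^2B_{ij}^2\le\eta_0^2\omega_{ij}$. So that term exceeds the left side by at most
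\[
(4\eta_0+8\eta_0^2)\,\omega_{ij}\le10\eta_0(\wh\Delta_{ij}^2+\log K).
\]
Hence $\wh\eta\le10\eta_0$.

For the fitted scores, $M_{ij}$ is at least the left side of \eqref{step2}, and $V_{ij}\le S(\wh w_i-\wh w_j)^2$. With \eqref{Dhat} this gives
\[
M_{ij}\ge\tfrac12\max(V_{ij},D_{ij})-18\eta_0\omega_{ij}.
\]
Theorem \ref{comp} and \eqref{eta0} complete the proof. \qed

\subsection{Proof of Theorem \ref{lower}}

Let $a=\sqrt L/2\ge1$, $J=\lfloor K/2\rfloor$ and $p'=p-2$. The features are $(y,u,z)$, where $z$ is a normal variable of variance one, independent of $(y,u)$ in each class. Arrange $2J$ classes in pairs. In pair $k$, $z$ has mean $kF$, and $(y,u)$ follows (M) or (C) with a vector $v_k$. If $K$ is odd, the remaining class has the same covariance matrix and mean $(0,0,(J+1)F)$. The number $F$ will be large. Within a pair, $D_{ij}=L$. Constants in this proof depend only on $\delta$.

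\medskip\noindent\emph{The case $L\le K$.} Use (M) with $N=4n/K$ and $b=\Lambda\sqrt{L+\log K}/4$. Condition \ref{cond} gives $t^2\le1/128$, while $b,h\ge1$. Moreover $b/t\le4\Lambda\sqrt{n/(\delta\log p)}\le p^{1-\delta}$ for large $p$. So Lemma \ref{fano} applies.

Let the $v_k$ be independent and uniform on $\mathcal V$. Only the observations from pair $k$ carry information on $v_k$, and there are at most $N$ of them. Each has Kullback--Leibler divergence $r^2/2$ from the law in which the mean of $u$ is set to zero, and that law does not depend on $v_k$. The mutual information between $v_k$ and $\mathbf X$ is thus at most $Nr^2/2$. Within a pair, $|\beta_{ij}|_\sigma\le2a+2b\le\Lambda\sqrt{L+\log K}$. Since $K+L\le2K$ and $\log(pK)\le2\log p$,
\[
\gamma\ge\min(bt,h)/16\ge c'\min\{\rho(\Lambda,L),L\}.
\]

\noindent\emph{The case $L>K$.} Use (C) with $N=n$ and $b=\Lambda/4$. Now $t^2\le1/64$, $b\ge1/2$, and $b/t=\Lambda\sqrt{2n/(\delta\log p)}\le p^{1-\delta}$ for large $p$. So Lemma \ref{fano} applies again.

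Let all $v_k$ equal a single $v$, uniform on $\mathcal V$, so that the covariance matrix is common to all classes. Each observation has divergence $E(v\T u)^2/2=r^2/2$ from its law at $v=0$. The mutual information is thus at most $nr^2/2$. Within a pair, $\beta_{ij}=\pm2a(1,-v,0)$ and $|\beta_{ij}|_\sigma\le\sqrt L(\sqrt{17/16}+\Lambda/4)\le\Lambda\sqrt L$. Since $(K+L)(L+\log K)\le4L^2$,
\[
\gamma\ge L\min(bt,h)/128\ge c'\min\{\rho(\Lambda,L),L\}.
\]

\noindent\emph{Reduction to pairs.} Given $T$, let $g_k$ be the randomized rule that draws $z\sim N(kF,1)$ and answers $+$ exactly when $T(y,u,z)$ is the $+$ class of pair $k$. Then
\begin{equation}\label{pairs}
R_T\ge\frac2K\sum_{k=1}^J{\rm err}_{v_k}(g_k)\ge R_0:=\frac{2J}K\Phi(-a).
\end{equation}
This also applies to the Bayes rule, so $\Ro\ge R_0\ge\frac13e^{-3a^2/2}\ge e^{-L}$.

For classes $i,j$ that do not form a pair, the means of $z$ differ by some $f\ge F$. Then $D_{ij}\ge f^2$ and $|\beta_{ij}|_\sigma\le f+O(1)$ as $F\to\infty$. Since $\Lambda\ge2$, all the parameters constructed lie in $\Theta(\Lambda,L)$ for large $F$. Choosing the pair from $z$ and then using its two-class Bayes rule shows that $\Ro\le R_0+2\Phi(-F/2)$. We take $F$ so large that also $\Ro\le R_0e^{\gamma/4}$.

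By Lemma \ref{fano}, the expected fraction of indices $k$ with ${\rm err}_{v_k}(g_k)<\Phi(-a)e^\gamma$ is at most $1/4$. By Markov's inequality, this fraction is at most $1/2$ with probability at least $1/2$. On that event, \eqref{pairs} gives
\[
R_T\ge R_0(1+e^\gamma)/2\ge R_0e^{\gamma/2}\ge\Ro\,e^{\gamma/4}.
\]
The probability is an average over the parameters constructed, so it is at least $1/2$ for one of them. This proves the lower bound. As $L\ge4$, $\min\{L,\rho\}\to0$ if and only if $\rho\to0$. The last assertion now follows with Theorem \ref{upper}. \qed

\subsection{Proof of Theorem \ref{lq}}

(a) The $K\times K$ Gram matrix of the vectors $\Sigma^{-1/2}(\mu_i-\bar\mu)$ has eigenvalues $K\lambda_1,\dots,K\lambda_{K-1}$ on the orthogonal complement of $(1,\dots,1)$. Evaluating its quadratic form at $e_i-e_j$ gives $2K\lambda_{K-1}\le D_{ij}\le2K\lambda_1$, as noted in \cite{LQ}. This gives the second inequality. It also shows that \eqref{LQ}, which requires $\mathbf B$ to have rank $K-1$, implies the hypotheses.

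The vectors $\Sigma^{1/2}\alpha_k$ with $\lambda_k>0$ form an orthonormal basis of the span of the $\Sigma^{-1/2}(\mu_i-\bar\mu)$. Hence $\beta_{ij}=\sum_kd_k\alpha_k$ with $\sum_kd_k^2=D_{ij}$, and so $\Lambda_\theta\le\sqrt{c_0K}\,\Lambda_\alpha$. By \eqref{H} and $K\le\Delta^2/c_1$, both $K+L_\theta$ and $L_\theta+\log K$ are at most a constant times $\Delta^2$. Finally, $\log(pK)\le3\log p$ and $\Delta^{-2}\le1/c_1$. Theorem \ref{upper} gives the result.

\medskip
(b) \emph{Construction.} Fix points $m_1=m_2,m_3,\dots,m_K$ in $\mathbb R^{K-2}$, otherwise distinct, such that
\[
\sum_km_k=0,\qquad K^{-1}\sum_km_km_k\T={\rm diag}(2,4,\dots,2^{K-2}).
\]
They are obtained from the vertices of a simplex by an invertible affine map. Let $C_2\ge1$ be a large constant depending on $K$, and set $C_1=2^KC_2^2$ and $a^2=\lambda/C_1\ge1$.

In class $k$, let $z\sim N(C_2am_k,I)$, with density $q_k$, be independent of $(y,u)$. For $K=2$ there is no $z$. In classes $1$ and $2$, $(y,u)$ follows (C), with densities $f^+$ and $f^-$. In the other classes, $\pm a$ is replaced by $0$, giving a density $f^0$. Take $v$ uniform on the set $\mathcal V$ of Lemma \ref{fano}, with $N=n$ and $b=\Lambda/4$. The hypotheses of that lemma and the information bound hold as in the case $L>K$ above, and $\gamma\ge c'\lambda\min(1,\Lambda s_n)$.

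\medskip\noindent\emph{Verification of \eqref{LQ}.} We have $\bar\mu=0$. The eigenvalues of $\Sigma$ lie in $[(3/4)^2,(5/4)^2]$ because $\|v\|_2\le1/4$. Since $m_1=m_2$, the matrix $\mathbf B$ is block diagonal with respect to $(y,u)$ and $z$. One Fisher direction is $\alpha=(1,-v,0)$, with $\Sigma\alpha=(1,0,0)$ and eigenvalue $2a^2/K$. The others are the coordinate vectors of $z$, which are fixed by $\Sigma$ and have eigenvalues $2^kC_2^2a^2$, $1\le k\le K-2$. So the second line of \eqref{LQ} holds, and $\lambda_1\le\lambda$.

To bound the means, let $\ell=\lceil a^2\rceil\le\lambda$. Group each of the $K-1$ coordinates of $(y,z)$ with $\ell-1$ new independent standard normal features. Rotate each group so that the original coordinate direction becomes $\ell^{-1/2}(1,\dots,1)$. This uses at most $Kp^{1-\delta}\le p/2$ features, and the rest form $u$. Now $\|\mu_i\|_\infty$ is bounded by a constant depending on $K$, and $\Lambda_p\le\sqrt\ell+\Lambda/4\le\Lambda$. The rotation does not depend on $v$, and the new features only randomize the rule. We may therefore continue in the original coordinates.

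\medskip\noindent\emph{Reduction to two classes.} Let
\[
\mathcal Z=\{z:\ q_k(z)\le\tfrac12e^{-a^2/2}q_1(z)\text{ for all }k\ge3\}.
\]
Under $q_1$, $\log(q_k/q_1)$ has distribution $N(-d_k^2/2,d_k^2)$, where $d_k=C_2a\|m_k-m_1\|_2$. So for large $C_2$ and all $a\ge1$, the set $\mathcal Z$ has $q_1$-probability at least $1/2$, and $\Delta=2a$. By \eqref{bayes}, $\Ro\le K\Phi(-a)$.

Let $f_k$ be the joint density in class $k$, so that $R_T-\Ro=K^{-1}\int(\max_kf_k-f_T)$. Put $g=+$ where $T=1$ and $g=-$ elsewhere. For $z\in\mathcal Z$,
\[
\max_kf_k-f_T\ge\tfrac12q_1(z)\{\max(f^+,f^-)-f^g\}.
\]
This is clear where $T\le2$. Where $T\ge3$, it follows from $f^0\le e^{a^2/2}\max(f^+,f^-)$, which gives $f_T\le\frac12q_1\max(f^+,f^-)$.

Regard $g$ as a randomized rule on $(y,u)$, with $z$ drawn from $q_1$ conditioned on $\mathcal Z$. Integration gives
\[
R_T-\Ro\ge\{{\rm err}_v(g)-\Phi(-a)\}/(2K).
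\]
By Lemma \ref{fano}, for some $v\in\mathcal V$ we have $R_T/\Ro-1\ge\gamma/(2K^2)$ with probability at least $3/4$. \qed

\subsection{Proof of Theorem \ref{fail}}

Take $n_1=n_2$, $p=n$ and $k=\lfloor n^{3/4}\rfloor$, so that $ks_n\to\infty$ and $ks_n^2\to0$. Let
\[
\mu_2=-\mu_1=\mu=(1,k^{-1/2},\dots,k^{-1/2},0,\dots,0),
\]
with $k$ entries equal to $k^{-1/2}$. Then \eqref{LQ} holds, $\lambda_1=2$, $\Lambda_p=(1+\sqrt k)/\sqrt2$ and $\Ro=\Phi(-\sqrt2)$. Theorem \ref{lq}(a) gives $R_{\wh T}/\Ro\to1$ in probability.

Let $\wh\mu=(\bar x_2-\bar x_1)/2$, so that $\|\wh\mu-\mu\|_\infty=O_p(s_n)$. Constraint \eqref{lqrule} forces $\|\wh\alpha\|_1=O(s_n^{-1/2})$. Hence
\[
\wh\alpha\T\wh\mu=\wh\alpha\T\mu+o_p(1),\qquad |\wh\alpha\T\mu-\wh\alpha\T e_1|\le\|\wh\alpha\|_1/\sqrt k=o(1).
\]
Comparison with the feasible multiple of $e_1$ gives $(\wh\alpha\T\wh\mu)^2\ge(e_1\T\wh\mu)^2/(\wh\Sigma_{11}+\tau_n)=1+o_p(1)$. So $|\wh\alpha\T e_1|\ge1-o_p(1)$, and therefore $|\wh\alpha\T\mu|/\|\wh\alpha\|_2\le1+o_p(1)$. Any rule based on $\wh\alpha\T x$ has error at least $\Phi(-|\wh\alpha\T\mu|/\|\wh\alpha\|_2)\ge\Phi(-1)-o_p(1)$. The result follows because $\Phi(-1)/\Phi(-\sqrt2)>2.01$. \qed

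\section*{Appendix B: Proofs of technical lemmas}

\noindent{\bf Proof of Lemma \ref{face}.}
The number $A_{ij}$ equals $\phi(h_{ij})$ times the conditional probability of the inequalities defining $F_{ij}$, given $Z\T(\nu_j-\nu_i)=M_{ij}$. This gives the first bound in (a). It also gives (b), since each term of $\E$ is one minus a nondegenerate normal distribution function.

For the second bound in (a), fix $i$. Let $n_{ij}=(\nu_j-\nu_i)/\sqrt{V_{ij}}$ and $Q_i=\{z:z\T n_{ij}\le h_{ij}\text{ for all }j\ne i\}$. If $z\in F_{ij}$ and $s>0$, then $z+sn_{ij}$ lies outside $Q_i$, and its nearest point in $Q_i$ is $z$. The prisms $F_{ij}+(0,\infty)n_{ij}$, $j\ne i$, are therefore disjoint subsets of the complement of $Q_i$. The $j$th has probability $A_{ij}\Phi(-h_{ij})/\phi(h_{ij})\ge A_{ij}/(1+h_{ij}^+)$. Sum over $j$ and average over $i$.

For (c), realize $V^t$ by the affinely independent points $\nu_i(t)=(\sqrt{1-t}\,\nu_i^0,\sqrt t\,\nu_i^1)$. Let $\varphi$ be the standard normal density on their ambient space, and let $G_i$ be their Voronoi cells. Then
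\[
K\{1-\E(V^t,V^t/2)\}=\int\max_i\varphi(x-\nu_i(t))\,dx .
\]
The integrand is locally Lipschitz in $t\in(0,1)$, with an integrable Lipschitz constant. At each $t$ the maximizing index is unique for almost every $x$. So we may differentiate under the integral. By the divergence theorem, the derivative is
\[
-\sum_i\int_{G_i}\dot\nu_i\T\nabla\varphi(x-\nu_i)\,dx=\sum_{i\ne j}A_{ij}\frac{\dot\nu_i\T(\nu_i-\nu_j)}{(V^t_{ij})^{1/2}} .
\]
On the common face of $G_i$ and $G_j$ we have $\varphi(x-\nu_i)=\varphi(x-\nu_j)$, so $A_{ij}=A_{ji}$. Symmetrizing replaces the numerator by
\[
(\dot\nu_i-\dot\nu_j)\T(\nu_i-\nu_j)/2=(V^1_{ij}-V^0_{ij})/4,
\]
which proves (c). \qed

\bigskip\noindent{\bf Proof of Lemma \ref{conc}.}
We use the Gaussian case of Theorem 1.4 of \cite{LMPV}. Let $G$ be an $m\times p$ matrix of independent standard normal entries, let $\mathcal S\subset\mathbb R^p$ be bounded, and let $s\ge0$. With probability at least $1-e^{-s^2}$,
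\[
\sup_{x\in\mathcal S}\big|\|Gx\|_2-\sqrt m\|x\|_2\big|\le C\Big(E\sup_{x\in\mathcal S}Z\T x+s\sup_{x\in\mathcal S}\|x\|_2\Big).
\]
With $m=n-K\ge n/2$, the matrix $m\wh\Sigma$ has the law of $\Sigma^{1/2}G\T G\Sigma^{1/2}$. The set $\mathcal S=\{\Sigma^{1/2}w:|w|_\sigma\le1\}$ is the convex hull of the $2p$ unit vectors $\pm\Sigma^{1/2}e_l/\sigma_l$. So the expectation above is at most $\sqrt{2\log(2p)}$. Take $s^2=\log(2p)$. For large $C_*$, homogeneity shows that with probability at least $1-1/(2p)$,
\[
\big|\|w\|_{\wh\Sigma}-\|w\|_\Sigma\big|\le(\tau/2)|w|_\sigma\quad\text{for all }w .
\]
Since $\tau\le1$, the choice $w=e_l$ gives $\sigma_l/2\le\wh\sigma_l\le2\sigma_l$.

The bounds $|\bar x_{il}-\mu_{il}|\le\kappa\sigma_l/2$ hold for all $i$ and $l$, except with probability at most
\[
2pK\exp\{-n\kappa^2/(16K)\}\le2(pK)^{-3}\le1/(2p).
\]
Together these statements imply $\Omega_n$. \qed

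\bigskip\noindent{\bf Proof of Lemma \ref{fano}.}
Let $s=\lfloor\min(b/t,h/t^2)\rfloor\ge1$ and $q=\lfloor p'/s\rfloor$. Since $s\le p^{1-\delta}$, we have $q\ge\max(p^{\delta/2},2^{32})$ for large $p$. Choose $s$ disjoint blocks of $q$ coordinates. Let $\mathcal V$ consist of the $q^s$ vectors having one entry $t$ in each block and zeros elsewhere. Then $r^2=st^2$, and the stated bounds on the norms hold.

Suppose that $v,v'\in\mathcal V$ differ in at least $s/2$ blocks. Then $d=\|v-v'\|_2/2$ satisfies $r^2/4\le d^2\le r^2/2$. We claim that every rule $g$ satisfies
\[
\tfrac12\{{\rm err}_v(g)+{\rm err}_{v'}(g)\}\ge\Phi(-a)e^\gamma. \tag{B.1}
\]
The left side is the error of $g$ when each class is replaced by the equal mixture of its laws under $v$ and $v'$. It suffices to bound the Bayes error of this mixture problem.

In (M), let $\bar\vartheta=(\vartheta_v+\vartheta_{v'})/2$. Up to a common factor, the two mixture densities are $\cosh\{x\T(\vartheta_v-\vartheta_{v'})/2\}\exp(\pm x\T\bar\vartheta)$. So the sign of $x\T\bar\vartheta$ is optimal. Since $\vartheta_v\T\bar\vartheta=\vartheta_{v'}\T\bar\vartheta=\|\bar\vartheta\|_2^2=a^2-d^2$, its error is
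\[
\Phi(-\sqrt{a^2-d^2})\ge\Phi(-a)e^{d^2/2}\ge\Phi(-a)e^\gamma .
\]

In (C), let $\tilde y=y-(v+v')\T u/2$ and $W=(v-v')\T u/2\sim N(0,d^2)$. Given $u$, the law of $\tilde y$ in class $+$ is the equal mixture of $N(a+W,1)$ and $N(a-W,1)$. In class $-$ it is the reflection of this law. If $|W|\le a$, both means are nonnegative, so the sign of $\tilde y$ is optimal. Its conditional error is
\[
\psi(W)=\{\Phi(-a-W)+\Phi(-a+W)\}/2,
\]
and $\psi\le1/2$ everywhere. The Bayes error is therefore at least
\begin{align*}
E\psi(W)-\tfrac12P(|W|>a)&=\Phi\big(-a/\sqrt{1+d^2}\big)-\Phi(-a/d)\\
&\ge\Phi(-a)\Big[\exp\Big\{\frac{a^2d^2}{2(1+d^2)}\Big\}-\exp\Big\{-\frac{a^2(d^{-2}-1)}2\Big\}\Big].
\end{align*}
As $d^2\le1/32$ and $a\ge1$, the first exponential is at least $e^{0.48a^2d^2}$, and the second is at most $d^2/8\le a^2d^2/8$. Their difference is at least $e^{a^2d^2/4}\ge e^\gamma$. This proves (B.1).

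For a fixed $g$, it follows that any two vectors with ${\rm err}_v(g)<\Phi(-a)e^\gamma$ differ in fewer than $s/2$ blocks. There are at most $2^sq^{s/2}$ such vectors, which is a fraction at most $q^{-s/4}$ of $\mathcal V$. So the event ${\rm err}_v(g)<\Phi(-a)e^\gamma$ would have probability at most $q^{-s/4}$ if $v$ and the data were independent. Let $\pi$ be its actual probability. The data processing inequality gives
\[
\pi\,\frac s4\log q\le\frac{Nr^2}2+\log2=\frac{s\delta\log p}{64}+\log2\le\frac{s\log q}{16}.
\]
Hence $\pi\le1/4$. \qed

\end{document}
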